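\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,hyperref}
\usepackage[noend]{algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ms}{m_\star}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\gain}{\operatorname{gain}}
\newcommand{\op}{\mathrm{op}}

\title{A Sharp Low-Degree Threshold for Label Assignment\\ from Aggregated Labels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In extreme multi-label learning from aggregated labels, samples come in groups, and we are not told which label vector of a group belongs to which sample. We ask how many groups an efficient algorithm needs to assign them. Let $d$ and $l$ be the feature and label dimensions, and let $a$ be the squared Frobenius norm of the whitened cross-covariance. For groups of $g\to\infty$ independent samples and known $a\ge g^{\Omega(1)}$, we give a polynomial-time algorithm that correctly assigns almost all label vectors from $(1+\varepsilon)\,dl/(ea^2)$ groups. It works for every distribution that satisfies explicit moment conditions. We verify these, in stated parameter ranges, for Gaussian regression, sparse label embeddings and top-$k$ classifiers with orthonormal weights. Low-degree polynomials cannot improve the constant $1/e$. For Gaussian data with $a=o(\min\{d,l\})$ and $(1-\varepsilon)\,dl/(ea^2)$ groups, no polynomial of degree $\min\{g,dl/a^2,d,l\}^{1/5}$ predicts an assignment asymptotically better than a constant in the worst case. Where both results apply, we also find the exact minimax performance of such polynomials below the threshold: a group is worth fewer than $e$ labeled samples.
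\end{abstract}

\section{Introduction}

Extreme multi-label classification (XMC) predicts which of a very large number of labels apply to an input. Its training labels are often recorded for groups, such as web pages or brands, when predictions are wanted for their members. Shen, Yu, Sanghavi and Dhillon~\cite{shen} formalized this setting. They proposed to learn label embeddings from the groups, assign each label to the closest sample of its group, and pass the result to an ordinary XMC solver.

The basic question about this approach is when the assignment step can succeed. Good embeddings are needed to assign labels, and assigned labels are needed to learn good embeddings. Shen et al.\ study the question in a Gaussian regression model, starting from least squares on group sums. Their analysis needs at least order $d\log^2d$ groups for $d$ features, and it sets aside the dependence on the number of labels $l$.

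In this paper we locate the threshold for efficient assignment, including its constant. Suppose there are $m$ groups of $g$ independent samples. Whiten the features and the label vectors, and let $a$ be the squared Frobenius norm of their cross-covariance. The threshold is at
\[
m=\frac{\ms}{e},\qquad \ms:=\frac{dl}{a^2}.
\]
It does not depend on $g$. Regression on group sums needs order $dl/a$ groups, so assignment saves a factor of order $a$.

For example, take Gaussian data with $d=l=N$, $a=\sqrt N$ and $g=N^2$. Regression on group sums needs order $N^{3/2}$ groups. Our algorithm recovers every correspondence from $(1+\varepsilon)N/e$ groups. With $(1-\varepsilon)N/e$ groups, polynomials of degree $N^{1/5}$ fail, although exhaustive search needs only three groups.

All results are asymptotic. Our contributions are as follows.
\begin{itemize}
\item We give an algorithm that runs in nearly cubic time and can be paired with any XMC solver (\textbf{Section~\ref{sec:alg}}). Given $a$, it assigns almost all label vectors correctly from $(1+\varepsilon)\ms/e$ groups as $g\to\infty$. This holds under the moment conditions of Definition~\ref{def:reg}, which include $a\ge g^{\Omega(1)}$ and impose no parametric model.
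\item We prove a matching lower bound for low-degree polynomials on Gaussian data with $a=o(\min\{d,l\})$ (\textbf{Section~\ref{sec:analysis}}). When the Gaussian data also satisfy Definition~\ref{def:reg}, we determine how well such polynomials can estimate the model below the threshold.
\item We show that the algorithm covers sparse binary labels (\textbf{Section~\ref{sec:ext}}). For a top-$k$ linear classifier with orthonormal weights, Gaussian features, fixed $k$ and $g\le(\log l)^{O(1)}$, it succeeds with $(1+\varepsilon)\,dl/(4ek^2\log^2 l)$ groups.
\end{itemize}
The lower bound is unconditional for polynomials. As usual, it is only evidence of hardness for general efficient algorithms.

\section{Related Work}

\paragraph{Learning from aggregated labels.}
Our final assignment rule is that of EAGLE~\cite{shen}; what changes is how the embeddings are learned. Chen, Gentile, Kaplan and Koren~\cite{cgkk} study distribution-free sample complexity when correspondences are hidden in a known bipartite graph, which includes learning from label proportions. Levien~\cite{levien} studies EM-type iterations for multi-instance regression. Our concern is the high-dimensional regime in which the data determine the answer and computation is the obstacle.

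\paragraph{Shuffled regression and Procrustes matching.}
With one group, our Gaussian model is a form of multivariate shuffled regression~\cite{pwc}. Li~\cite{li} proves low-degree lower bounds for its detection version. The closest algorithmic result is by Niu, Schramm and Xu~\cite{nsx}. For one group, $d=l$, and a cross-covariance equal to $\rho$ times a rotation, they recover the matching in polynomial time when $\rho^4$ exceeds Otter's constant $0.338\ldots$. They also give information-theoretic guarantees for vanishing $\rho$. In our notation their algorithm covers $\ms=\rho^{-4}<2.96$. We treat $\ms\to\infty$, general cross-covariances and non-Gaussian data, and our lower bound is for recovery by arbitrary low-degree polynomials. We take the use of tree statistics for matching from~\cite{mwxy,nsx}. Our folds are a deterministic form of color coding~\cite{ayz}.

\paragraph{Low-degree lower bounds for estimation.}
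Schramm and Wein~\cite{sw} introduced this framework, and we use their device of isolating an independent Gaussian part of the noise. Sohn and Wein~\cite{sohn} obtained sharp thresholds through dual certificates, in models with independent latent variables. For latent permutations, Even, Giraud and Verzelen~\cite{egv} and Even and Ganassali~\cite{eg} give bounds that are tight up to logarithmic factors. Carpentier et al.~\cite{cggv} use almost orthonormal invariant bases. Our proof combines invariance with an idea of~\cite{sohn}: each monomial is examined only on configurations where its own vertices carry no signal. The step that gives the exact constant for permutations is the counting argument in Lemma~\ref{lem:count}.

\paragraph{Others.}
The recursion $s\mapsto\kappa e^s$ and its critical value $1/e$ appear in the hidden clique algorithm of Deshpande and Montanari~\cite{dm}, and later for planted submatrices~\cite{hwx,sohn}. With one label per sample, learning a single label's embedding resembles those problems. Our model need not contain a planted submatrix, and its label vectors may be dense.

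\section{Problem Setup and Preliminaries}

\paragraph{Formulation.}
Let $P$ be the law of a feature vector $x\in\R^d$ and its label vector $z\in\R^l$. Let $Q$ be the product of the two marginals, and let $C=\E_P[xz^\top]$. The set $[n]$ is divided into $m$ known groups of size $g$. A hidden permutation $\pi$ is uniform among those preserving every group, and the pairs $(x_i,z_{\pi(i)})$ are independent draws from $P$. We observe the matrices $X\in\R^{n\times d}$ and $Z\in\R^{n\times l}$ with rows $x_i$ and $z_j$. The goal is to recover $\pi$.

Unless stated otherwise, $g\to\infty$ and all other parameters may depend on $g$. We assume that a number $a=(1+o(1))\|C\|_F^2$ is known, and we write
\[
\ms=dl/a^2,\qquad \kappa=m/\ms,\qquad L=\log g .
\]
For $0\le\kappa\le1/e$, let $v(\kappa)\in[1,e]$ be the smallest solution of $v=e^{\kappa v}$.

\paragraph{The Gaussian model.}
Here $(x,z)$ is centered Gaussian with marginal covariances $I_d$ and $I_l$, and $C$ is an unknown element of
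\[
\mathcal C(a)=\bigl\{C:\ \|C\|_\op\le1,\ \bigl|\|C\|_F^2-a\bigr|\le\sqrt a\bigr\}.
\]
After whitening the responses, this includes the regression model of~\cite{shen} with independent samples. We measure a matrix estimator $M$ by its improvement over zero:
\[
\gain_C(M)=\|C\|_F^2-\E\|M-C\|_F^2=2\,\E\ip MC-\E\|M\|_F^2 .
\]

\paragraph{Deficiency of group sums.}
In the Gaussian model, the sums of a group's features and labels, divided by $\sqrt g$, form one draw from $P$. A method based on sums therefore treats a group as one labeled sample. From $N$ labeled samples, the estimator $N^{-1}\sum xz^\top$ has relative squared error of order $dl/(Na)$. If $a\to\infty$ and $N=O(\ms)$, the shrunken estimator $\frac a{dl}\sum xz^\top$ has gain $(1+o(1))N/\ms$. We use this rate to express a gain as a number of labeled samples.

\paragraph{General distributions.}
For $w=(x,z)$ and $w'=(x',z')$, put $K(w,w')=\ip x{x'}\ip z{z'}$.

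\begin{definition}\label{def:reg}
The law $P$ is \emph{regular} if there is a constant $c_0\ge1$ such that, with $\eta=g^{-1/c_0}$ and for all large $g$, we have $\min\{a,d,\ms\}\ge1/\eta$ and the following hold for all integers $0\le j\le L$ and reals $2\le q\le L$.
\begin{enumerate}[label=(R\arabic*),leftmargin=*]
\item \emph{Whitening.} $\E[xx^\top]\succeq I/2$, $\ \E[(\|x\|^2/d)^jxx^\top]\preceq(1+\eta)I$, and $\E[(\|z\|^2/l)^jzz^\top]\preceq(1+\eta)I$.
\item \emph{Spread-out features.} Independent features satisfy $\|\ip x{x'}\|_{L^q}\le L^{c_0}\sqrt d$. Features $x,x''$ drawn independently given the same $z$ satisfy $\E\ip x{x''}^2\le\eta d^2$. Every unit vector $u$ has $\Pr(\ip xu>L^{c_0})\le1/(gL)$.
\item \emph{Bounded kernels.} For $R,R'\in\{P,Q\}$, the integral operators with kernels $K/a$ and $K^2/(dl)$ have norm at most $L^{c_0}$ from $L^q(R')$ to $L^q(R)$.
\item \emph{Even signal.} $\E_P(x^\top Cz/a-1)^2\le\eta$.
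\end{enumerate}
\end{definition}
Condition (R3) prevents small parts of the population from dominating the similarities. Condition (R4) says that most samples carry about the same signal.

\begin{proposition}\label{prop:gauss}
Fix $c>0$. If $g^c\le a\le g^{-c}d$, the Gaussian model is regular, uniformly over $C\in\mathcal C(a)$.
\end{proposition}

\section{Algorithms}\label{sec:alg}

A matrix $M\in\R^{d\times l}$ gives each label vector an embedding $Mz$ and each candidate pair a score $x^\top Mz$. The following heuristic motivates the algorithm and is not used in the proofs. Suppose scores are distributed as $\mathcal N(s,s)$ on true pairs and $\mathcal N(0,s)$ on false ones. Re-estimate $M$ with each candidate pair weighted by its likelihood ratio. A group then counts as $e^s$ labeled samples, so $s$ becomes $\kappa e^s$. This recursion diverges exactly when $\kappa>1/e$.

Using fresh groups in each round would lose the constant, while reusing groups makes the weights depend on the pairs being weighted. We therefore expand the recursion into trees, and give different vertices of a tree different folds of the data. Every fold can still appear at every depth.

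Let $c$ be a fold, that is, a set of groups, and let it contain $n'$ samples. Write $X_c,Z_c$ for its rows, and define the $n'\times n'$ matrix
\[
(A_c)_{ij}=\frac{\one\{i,j\text{ are in the same group}\}}g-\frac1{n'} .
\]
The second term centers the statistics without knowledge of the marginals. Below, $\circ$ is the entrywise product.

\begin{algorithm}[ht]
\caption{\textsc{Tree\_Label\_Repr}}\label{alg:1}
\begin{algorithmic}
\STATE \textbf{Inputs:} $m_0$ groups, the number $a$, an integer $b$.
\STATE Form disjoint folds $1,\dots,b$ of $\lfloor m_0/b\rfloor$ groups each.
\FOR{each rooted tree $\tau$ whose vertex set is a nonempty subset of $[b]$, in order of size}
\STATE Let $c$ be its root, and $\sigma_1,\dots,\sigma_j$ the subtrees at the children of $c$.
\STATE $M_\tau\leftarrow\frac a{dl}\,X_c^\top\bigl[A_c\circ(X_cM_{\sigma_1}Z_c^\top)\circ\dots\circ(X_cM_{\sigma_j}Z_c^\top)\bigr]Z_c$.
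\ENDFOR
\STATE \textbf{Return:} $M=\sum_\tau M_\tau$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{\textsc{Assign}}\label{alg:2}
\begin{algorithmic}
\STATE \textbf{Inputs:} $X$, $Z$, the groups, $a$, and $\varepsilon\in(0,1)$.
\STATE Divide the groups as evenly as possible into $\lceil5/\varepsilon\rceil$ parts.
\FOR{each part}
\STATE Get $M$ from Algorithm~\ref{alg:1} with $b=\lfloor L^{1/4}\rfloor$ and $m_0=\lceil(1+\varepsilon/2)\ms/e\rceil$ groups outside the part.
\STATE Assign each $z_j$ in the part to the sample $x_i$ of its group that maximizes $\ip{x_i}{Mz_j}$.
\ENDFOR
\STATE \textbf{Return:} the resulting XMC dataset.
\end{algorithmic}
\end{algorithm}

\paragraph{Complexity.}
There are at most $(2b)^b=g^{o(1)}$ trees, and each needs $O(b)$ matrix products. Algorithm~\ref{alg:2} thus uses $g^{o(1)}(n+d+l)^3$ arithmetic operations. The output of Algorithm~\ref{alg:1} is a polynomial of degree at most $4b$ in $(X,Z)$.

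\section{Analysis}\label{sec:analysis}

We first describe the scores produced by Algorithm~\ref{alg:1} and deduce that assignment succeeds above the threshold. We then turn to the lower bound. Proofs are in the Appendix.

\begin{lemma}\label{lem:score}
Let $P$ be regular, $2\le b\le L^{1/4}$ and $2b\le m_0\le\ms$. Put
\[
\theta=\frac{\lfloor m_0/b\rfloor-1}{\ms},\qquad s_b=\sum_{j=1}^b\binom bj j^{j-1}\theta^j .
\]
Let $M$ be the output of Algorithm~\ref{alg:1}, and let $h=x^\top Mz$ for an independent pair $(x,z)$ drawn from $P$ or $Q$. With expectations also taken over the training data,
\[
\E_Ph=s_b+o(1),\qquad \bigl(\E_P(h-s_b)^2\bigr)^{1/2}\le\sqrt{s_b}+o(1),\qquad \bigl(\E_Qh^2\bigr)^{1/2}\le\sqrt{s_b}+o(1).
\]
\end{lemma}

\begin{theorem}\label{thm:upper}
Fix $\varepsilon\in(0,1)$. If $P$ is regular and $m\ge(1+\varepsilon)\ms/e$, then the expected fraction of label vectors that Algorithm~\ref{alg:2} assigns incorrectly is $o(1)$. If moreover $P$ follows the Gaussian model and $g\ge n^{\Omega(1)}$, then all assignments are correct with probability $1-o(1)$.
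\end{theorem}

In the second case, the downstream solver receives exactly the fully supervised dataset. The next theorem shows what happens with slightly fewer groups.

\begin{theorem}\label{thm:lower}
Consider the Gaussian model with $1\le a=o(\min\{d,l\})$ and $\kappa\to\kappa_0\in[0,1/e)$. Let $2\le D\le\min\{g,\ms,d,l\}^{1/5}$. There is a prior $\mu$ on $\mathcal C(a)$ under which the following hold.
\begin{enumerate}[label=(\roman*)]
\item For all $i,j$ in the same group and every polynomial $f(X,Z)$ of degree at most $D$,
\[
\bigl(\E[f\,\one\{\pi(i)=j\}]\bigr)^2\le\frac{v(\kappa_0)+o(1)}{g^2}\,\E f^2 .
\]
Hence $\E(f-\one\{\pi(i)=j\})^2\ge(1-o(1))/g$, which is the error of a constant predictor.
\item Every matrix $M(X,Z)$ of polynomials of degree at most $D$ has $\E_{C\sim\mu}\gain_C(M)\le\kappa_0v(\kappa_0)+o(1)$.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:lower} places no upper bound on $g$, so larger groups cannot make up for having too few of them. Together with Lemma~\ref{lem:score}, it describes the transition within a single class of estimators.

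\begin{corollary}\label{cor:gain}
Consider the Gaussian model with $g^c\le a\le g^{-c}d$ for a fixed $c>0$, with $a=o(l)$, and with $\kappa\to\kappa_0$. Let $D\to\infty$ with $D\le\min\{g,\ms,d,l\}^{1/5}$. Then
\[
\sup_{\deg M\le D}\ \inf_{C\in\mathcal C(a)}\gain_C(M)\ \longrightarrow\
\begin{cases}\kappa_0\,v(\kappa_0)&\text{if }0<\kappa_0<1/e,\\ \infty&\text{if }\kappa_0>1/e.\end{cases}
\]
\end{corollary}

The shrunken estimator on group sums has gain $\kappa_0+o(1)$. Below the threshold, the best low-degree method therefore extracts $v(\kappa_0)<e$ labeled samples' worth from each group. Above it, Algorithm~\ref{alg:2} recovers almost all $g$ of them. Finally, the obstacle below the threshold is not a lack of information.

\begin{proposition}\label{prop:it}
In the Gaussian model, let $n\to\infty$ with $m\ge3$, $a\ge\log^3n$ and $n\ge10\,\ms\log^3n$. Then $\pi$ can be recovered with probability $1-o(1)$ in time $n^{O(\ms\log^3n)}\operatorname{poly}(d,l)$.
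\end{proposition}

\section{Extensions}\label{sec:ext}

Label vectors in XMC are binary and sparse, and so are far from Gaussian. We now show that Theorem~\ref{thm:upper} applies to them.

\paragraph{Sparse label embeddings.}
Fix $k\ge1$. Each sample has a uniformly random set $S\subset[l]$ of $k$ labels, and
\begin{equation}\label{eq:sparse}
z=\sqrt{l/k}\,\bigl(\one_S-\tfrac kl\one\bigr),\qquad x=\sum_{j\in S}\mathbf e_j+\xi .
\end{equation}
The unknown embeddings satisfy $\sum_j\mathbf e_j=0$ and $\|\mathbf e_j\|^2=a/k$. Given $S$, the noise $\xi$ has mean zero and is $1$-strongly log-concave: its density is $e^{-\|\xi\|^2/2}$ times a log-concave function. We also assume $\E[xx^\top]\succeq I/2$. Standard Gaussian noise meets both requirements. For $k=1$ this is a stochastic version of the embedding model of~\cite{shen}, and a group's annotation is the merged list of its labels.

\begin{proposition}\label{prop:sparse}
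Fix $c>0$. If $g^c\le a\le\sqrt d$ and $\frac kl\sum_j\mathbf e_j\mathbf e_j^\top\preceq I/g$, then model~\eqref{eq:sparse} is regular.
\end{proposition}

\paragraph{Top-$k$ linear classifiers.}
Since the noise may depend on $S$, the labels can also be a deterministic function of the features.

\begin{corollary}\label{cor:topk}
Fix $k$ and $\varepsilon\in(0,1)$. Let $x\sim\mathcal N(0,I_d)$, let the unknown $B\in\R^{d\times l}$ have orthonormal columns, and let $S$ index the $k$ largest entries of $B^\top x$. Suppose $g\to\infty$, $g\le(\log l)^{O(1)}$, and
\[
m\ge(1+\varepsilon)\,\frac{dl}{4ek^2\log^2l}.
\]
Then Algorithm~\ref{alg:2}, run with $\varepsilon/2$, misassigns an expected $o(1)$ fraction of the label sets.
\end{corollary}

\section{Conclusions \& Discussion}

For every regular distribution, slightly more than $dl/(ea^2)$ groups suffice for efficient label assignment. Gaussian data with $a=o(\min\{d,l\})$ show that low-degree methods cannot improve this in general.

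Several questions remain. We have not proved a lower bound for the sparse models, or for Gaussian data with $a$ of order $\min\{d,l\}$. Our annotation keeps each sample's label vector intact, so for $k>1$ it contains more than the union of a group's labels. We also assume independent samples and an even signal, which leaves out clustered groups and strongly unequal label frequencies. In the latter case we expect the scalar recursion to be replaced by one with a coordinate for each label.

\appendix

\section{Standard Facts}

\begin{enumerate}[label=(F\arabic*),leftmargin=*]
\item A polynomial $h$ of degree $j$ in Gaussian variables has $\|h\|_q\le(q-1)^{j/2}\|h\|_2$ for $q\ge2$~\cite{janson}. With H\"older's inequality, this gives $\|h\|_2\le3^j\|h\|_1$.
\item A bounded linear operator between two $L^q$ spaces extends, with the same norm, to functions taking values in a Hilbert space~\cite{mz}.
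\item A $1$-strongly log-concave law has covariance at most $I$. Under it, a $1$-Lipschitz function exceeds its mean by $t$ with probability at most $e^{-t^2/2}$~\cite{ledoux}.
\item By Cayley's formula, there are $t(t+u)^{u-1}$ forests on $t$ given roots and $u$ further labeled vertices in which every tree contains exactly one root. By Lagrange inversion, $\sum_{u\ge0}t(t+u)^{u-1}\kappa^u/u!=v(\kappa)^t$ for $0\le\kappa\le1/e$. In particular $\sum_{j\ge1}j^{j-1}\kappa^j/j!=\kappa v(\kappa)$.
\item In the Gaussian model, let $\|M\|_F=1$. Then $x^\top Mz$ has mean $\ip MC$ under $P$ and mean $0$ under $Q$. In both cases its variance is at most $2$. By the Hanson--Wright inequality~\cite{rv}, there is $t_n=O(\log n)$ such that it differs from its mean by more than $t_n$ with probability at most $n^{-20}$.
\end{enumerate}

\section{Proofs for the Algorithm}

\begin{proof}[Proof of Lemma~\ref{lem:score}]
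Permuting the columns of $A_c$ within groups leaves it unchanged, so we may take $\pi$ to be the identity. Regard $\phi(w)=xz^\top$ as a vector, so that $K(w,w')=\ip{\phi(w)}{\phi(w')}$. The letters $R,R'$ range over $\{P,Q\}$, and $R[F]$ is the integral of $F$. Put
\[
\Gamma_c[F]=\frac a{dl}\sum_{i,j}(A_c)_{ij}F(x_i,z_j),\qquad h_\tau(w)=x^\top M_\tau z .
\]
Then $h_\tau(w)=\Gamma_c[K(w,\cdot)f]$, where $c$ is the root of $\tau$ and $f$ is the product of the functions $h_\sigma$ of the child subtrees.

Call a quantity \emph{tame} if it is at most $L^{O(b)}$, and \emph{negligible} if it is at most $L^{O(b^2)}g^{-\Omega(1/b)}$. Since $b\le L^{1/4}$, a sum of $L^{O(b)}$ negligible quantities is $o(1)$.

\smallskip\noindent\emph{Step 1: three parts of a fold.}
The matrix $A_c$ is an orthogonal projection of rank $\theta\ms$. Its rows and columns sum to zero, and its diagonal entries all equal some $\zeta\le1/g$. Let $\E_x,\E_z$ integrate out one variable, and let $F^\circ=(I-\E_x)(I-\E_z)F$. Then $\Gamma_c[F]=\Gamma_c[F^\circ]$.

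Split $\Gamma_c[F^\circ]$ into the expectation of the terms with $i=j$, the fluctuation of those terms, and the terms with $i\ne j$. Call these parts \emph{mean}, \emph{diag} and \emph{off}. For deterministic $F,F'$,
\begin{align}
\Gamma^{\rm mean}[F]&=\frac\theta a\,(P[F]-Q[F]),\qquad\qquad
\E\,\Gamma^{\rm diag}[F]^2\le\frac{6\theta}{g\,dl}\,(P[F^2]+Q[F^2]),\label{eq:md}\\
\E\,\Gamma^{\rm off}[F]\,\Gamma^{\rm off}[F']&=\frac{\theta(1-\zeta)}{dl}\,\ip{(I+\mathcal S)F^\circ}{F'}_{L^2(Q)} .\label{eq:off}
\end{align}
Here $(\mathcal SF)(x_2,z_1)=\E[F(x_1,z_2)\mid x_2,z_1]$ for two independent draws $(x_1,z_1),(x_2,z_2)$ from $P$. The operator $\mathcal S$ is a contraction of $L^2(Q)$ and preserves double centering. To see \eqref{eq:off}, note that the terms $(i,j)$ and $(i',j')$ are uncorrelated unless $\{i,j\}=\{i',j'\}$.

By multilinearity, $h_\tau$ is a sum of $3^{|\tau|}$ terms, one for each way of giving the vertices these three types. From now on trees are typed. Write $\bar h(w)=(\E\,h(w)^2)^{1/2}$, with the expectation over the training data only. Child subtrees use disjoint folds, so $\bar f=\prod\bar h_\sigma$, and $f$ is independent of the root's fold.

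\smallskip\noindent\emph{Step 2: all terms are tame.}
Let $\mathcal T_Rf(w)=R[K(w,\cdot)f]/a$ and $\mathcal V_Rf(w)=R[K(w,\cdot)^2f]/(dl)$. According to the type of the root, \eqref{eq:md} and \eqref{eq:off} give
\begin{equation}\label{eq:rec}
h=\theta(\mathcal T_P-\mathcal T_Q)f,\qquad
\bar h^2\le\frac{6\theta}g(\mathcal V_P+\mathcal V_Q)\bar f^2,\qquad
\bar h^2\le2\theta\,\mathcal V_Q\bar f^2 .
\end{equation}
Let $q_\sigma=4b/|\sigma|$. Induction using (R3), (F2), $\theta\le1$ and H\"older's inequality shows that $\bar h_\sigma$ has norm at most $L^{O(|\sigma|)}$ in $L^{2q_\sigma}(R)$.

We say that $\sigma$ is \emph{negligible under $R$} if $\|\bar h_\sigma\|_{L^{q_\sigma}(R)}$ is negligible. We use two consequences of the preceding bound.
\begin{enumerate}[label=(\alph*)]
\item If $\|\bar h_\sigma\|_{L^2(R)}\le L^{O(b)}g^{-\Omega(1)}$, then $\sigma$ is negligible under $R$. This follows from the interpolation inequality $\|h\|_q\le\|h\|_2^{1/(q-1)}\|h\|_{2q}^{1-1/(q-1)}$.
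\item If the subtree at some vertex is negligible under both $P$ and $Q$, so is the whole tree. Indeed, each of the at most $b$ steps toward the root costs a tame factor, by \eqref{eq:rec} and H\"older's inequality.
\end{enumerate}
Let $\Sigma_R=R[\phi\phi^\top]$. By (R1), $\|\Sigma_Q\|_\op\le2$. The nonzero eigenvalues of $\Sigma_P$ are those of $a\mathcal T_P$ on $L^2(P)$, so $\|\Sigma_P\|_\op\le L^{c_0}a$. Therefore
\begin{equation}\label{eq:small}
\|\mathcal T_{R'}\|_{L^2(R')\to L^2(R)}\le\frac{\|\Sigma_R\|_\op^{1/2}\|\Sigma_{R'}\|_\op^{1/2}}a\le\frac{2L^{c_0}}{\sqrt a}\qquad\text{unless }R=R'=P .
\end{equation}

\smallskip\noindent\emph{Step 3: trees with only mean vertices.}
Here $h_\sigma$ is deterministic. It is negligible under $Q$ by \eqref{eq:small} and (a). Under $P$, write
\[
h_\sigma-\theta^{|\sigma|}=\theta\,\mathcal T_P(f-\theta^{|\sigma|-1})+\theta^{|\sigma|}(\mathcal T_P1-1)-\theta\,\mathcal T_Qf .
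\]
We have $\mathcal T_P1=x^\top Cz/a$. So the last two terms are negligible in $L^{q_\sigma}(P)$ by (R4), \eqref{eq:small} and interpolation. For the first term, telescope the product $f$ and use induction on the depth, at a tame cost per level. Thus $h_\sigma-\theta^{|\sigma|}$ is negligible in $L^{q_\sigma}(P)$.

\smallskip\noindent\emph{Step 4: trees that are neither all-mean nor all-off are negligible.}
If some vertex has type diag, this follows from the factor $1/g$ in \eqref{eq:rec} and from (b). Otherwise take a lowest vertex whose subtree contains both remaining types. Each of its child subtrees has a single type, and one of them differs from the vertex. By (b), it suffices to treat the subtree at this vertex.

Suppose the vertex is off and a child subtree is all-mean. That child is negligible under $Q$ by Step 3. The last bound in \eqref{eq:rec} integrates $\bar f$ only against $Q$, so the subtree is negligible under both $P$ and $Q$.

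Suppose the vertex is mean and a child subtree $\sigma$ is all-off. Write $h_\sigma=\ip\phi{N_\sigma}$. We claim that
\begin{equation}\label{eq:iso}
\E[N_\sigma N_\sigma^\top]\preceq\frac{4^{|\sigma|}}{dl}\,I .
\end{equation}
If this holds for the $j$ child subtrees $\sigma'$ of $\sigma$, then $\bar h_{\sigma'}^2\le4^{|\sigma'|}\nu$, where $\nu=\|x\|^2\|z\|^2/(dl)$. By \eqref{eq:off}, $\E\ip{N_\sigma}u^2\le\frac2{dl}4^{|\sigma|-1}Q[\nu^j\ip\phi u^2]$. By (R1), $Q[\nu^j\phi\phi^\top]\preceq2I$. This proves \eqref{eq:iso} by induction.

Now write $f=h_\sigma f'$, where $f'$ is independent of $N_\sigma$. Then $R'[\phi f]=R'[\phi\phi^\top f']\,N_\sigma$, so
\[
\E\|R'[\phi f]\|^2\le\frac{4^b}{dl}\,\E\|R'[\phi\phi^\top f']\|_F^2\le4^b\,\ip{\bar f'}{\mathcal V_{R'}\bar f'}_{L^2(R')},
\]
which is tame. Since $h=\frac\theta a\ip\phi{P[\phi f]-Q[\phi f]}$ and $\|\Sigma_R\|_\op\le L^{c_0}a$, we get $\|\bar h\|_{L^2(R)}^2\le L^{O(b)}/a$. Apply (a).

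\smallskip\noindent\emph{Step 5: trees with only off vertices.}
These terms have mean zero, and two of them are orthogonal if their vertex sets differ. Let $\tau,\tau'$ have the same $j$ vertices. We show that for $w\sim R$,
\begin{equation}\label{eq:orth}
\E[h_\tau(w)h_{\tau'}(w)]\le\theta^j\,\one\{\tau=\tau'\}+\text{negligible}.
\end{equation}
Attach a new vertex $0$, carrying $w$, to each root, and call the resulting trees $\hat\tau,\hat\tau'$. Put $K^x_\tau=\prod_{uv\in\hat\tau}\ip{x_u}{x_v}/\sqrt d$ and $K^z_\tau=\prod_{uv\in\hat\tau}\ip{z_u}{z_v}/\sqrt l$. Applying \eqref{eq:off} in each fold gives, for fixed $w$,
\begin{equation}\label{eq:cov}
\E[h_\tau(w)h_{\tau'}(w)]=\theta^j(1-\zeta)^j\Bigl\langle\prod_{v\ne0}(I+\mathcal S_v)(I-\E_{x_v})(I-\E_{z_v})\,K^x_\tau K^z_\tau,\ K^x_{\tau'}K^z_{\tau'}\Bigr\rangle_{L^2(Q^j)} .
\end{equation}
Integrating from the leaves with (R1) gives
\begin{equation}\label{eq:leaf}
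\|K^x_\tau\|^2\le(1+\eta)^j\|x\|^2/d,\qquad\|K^z_\tau\|^2\le(1+\eta)^j\|z\|^2/l .
\end{equation}
Taking traces in (R1) shows that the moments of $\|x\|^2/d$ and $\|z\|^2/l$ up to order $L$ are at most $1+\eta$.

We first remove the operators $\mathcal S_v$ and $\E_{x_v}$. Let $\mathcal K_v$ replace a function of $x_v$ by its conditional expectation given the matched label vector. Rooting $\hat\tau$ at a vertex $v$ of degree $\delta$ writes $K^x_\tau=d^{-\delta/2}\prod_{i\le\delta}\ip{x_v}{y_i}$. When $x_0=x$ is also random, the $y_i$ are independent. By (R1), $\E[y_iy_i^\top]\preceq(1+\eta)^{j_i}I$, where $j_i$ is the number of vertices in the $i$th branch. Hence
\[
\E_x\|\mathcal K_vK^x_\tau\|^2\le2d^{-\delta}\,\E\bigl\|\E[x^{\otimes\delta}\mid z]\bigr\|^2=2d^{-\delta}\,\E\ip x{x''}^\delta\le4\sqrt\eta,
\]
by (R2) and Cauchy--Schwarz. Expand the factors $(I+\mathcal S_v)(I-\E_{x_v})$ in \eqref{eq:cov} into $4^j$ terms. A term containing $\mathcal S_v$ or $\E_{x_v}$ sends $K^x_\tau K^z_\tau$ to a function of norm at most $\|\mathcal K_vK^x_\tau\|\,\|K^z_\tau\|$. By \eqref{eq:leaf} and Cauchy--Schwarz, its contribution is negligible after averaging over $w$.

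The remaining term is $\ip{K^x_\tau}{K^x_{\tau'}}\,\chi(z)$, where $|\chi(z)|\le(1+\eta)^j\|z\|^2/l$. If $\tau=\tau'$, its mean is at most $(1+\eta)^{2j+1}$, as \eqref{eq:orth} requires.

If $\tau\ne\tau'$, choose an edge $uv$ of $\hat\tau$ that is not in $\hat\tau'$, and condition on the variables at all other vertices. The product $K^x_\tau K^x_{\tau'}\chi$ then has the form $d^{-1/2}\ip{x_u}{x_v}f_uf_v$. Here $f_u$ and $f_v$ depend on the independent variables at $u$ and $v$ respectively. By (R1),
\[
\bigl|\E[\ip{x_u}{x_v}f_uf_v]\bigr|=\bigl|\ip{\E[x_uf_u]}{\E[x_vf_v]}\bigr|\le2\|f_u\|_2\|f_v\|_2=2\|f_uf_v\|_2 .
\]
The function $f_uf_v$ is the product of $\chi$ and $2j-1$ normalized inner products. Its unconditional $L^2$ norm is tame by (R2) and H\"older's inequality. Since $d\ge1/\eta$, this proves \eqref{eq:orth}.

\smallskip
There are $\binom bjj^{j-1}$ rooted trees with $j$ vertices, so $\sum_\tau\theta^{|\tau|}=s_b$. By Steps 3 and 4, up to an $L^2$ error of $o(1)$, the score $h$ equals $s_b\one\{R=P\}$ plus the sum of the all-off terms. By Step 5, that sum has mean zero and second moment at most $s_b+o(1)$.
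\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We have $(1-\varepsilon/5)(1+\varepsilon)\ge1+0.6\varepsilon$, so there are $m_0$ groups outside each part. Also $b=o(\ms)$, so $eb\theta\to1+\varepsilon/2$. Keep only the term $j=\lfloor\varepsilon b/10\rfloor$ of $s:=s_b$. Stirling's formula gives
\[
s\ge\frac{\bigl((1-\varepsilon/10)\,eb\theta\bigr)^j}{e\,j^{3/2}}=\exp\bigl(\Omega(L^{1/4})\bigr),
\]
which exceeds every fixed power of $L$.

Let $(x,z)$ be a true pair in the held-out part. By Lemma~\ref{lem:score}, $\Pr(x^\top Mz\le s/2)=O(1/s)$. By (R1), $\E\|Mz\|^2\le2\E_Qh^2=O(s)$, so $\|Mz\|\le s^{3/4}$ with probability $1-o(1)$. The other $g-1$ features of the group are independent of $(M,z)$. When $\|Mz\|\le s^{3/4}$, each of them scores above $s/2$ with probability at most $1/(gL)$, by (R2). So $z$ is assigned correctly with probability $1-o(1)$.

In the Gaussian model, $\E\|M\|_F^2=\E_Qh^2$ and $\E(\ip MC-s)^2\le\E_P(h-s)^2$. Hence, with probability $1-o(1)$, each of the $O(1)$ matrices satisfies $\ip MC/\|M\|_F\ge s^{1/4}/2$. This exceeds $2t_n$ when $g\ge n^{\Omega(1)}$. Now apply (F5) and a union bound over all candidate pairs.
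\end{proof}

\section{Proofs for the Lower Bound}

We first prove an inequality about arrays indexed by pairs of graphs. We then transfer it to the Gaussian model.

\subsection{An inequality for hidden permutations}

In this subsection, $r>0$ and $D\ge2$ satisfy
\begin{equation}\label{eq:hyp}
mr^2\to\kappa_0<1/e,\qquad D^4r^2\to0,\qquad D^4/g\to0 .
\end{equation}
Take a left and a right copy of $[n]$, and color the vertices by group. A \emph{graph} $\alpha$ is a multigraph with loops, with multiplicities $\alpha_e$. Write $|\alpha|=\sum\alpha_e$ and $\alpha!=\prod\alpha_e!$, and let $V(\alpha)$ be its set of non-isolated vertices.

An \emph{array} is a function of a left graph $\alpha$ and a right graph $\beta$ that vanishes when $|\alpha|+|\beta|>D$. For a possibly random array, put
\[
\tn\psi^2=\sum_{\alpha,\beta}\frac{\E\,\psi(\alpha,\beta)^2}{\alpha!\,\beta!}.
\]
A \emph{matching} $\Lambda$ is a color-preserving injection from a set of left vertices to the right vertices. We write $\Lambda\setminus R$ for its restriction to the complement of a set $R$. For a deterministic array $f$, define
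\[
F_\Lambda(\alpha,\beta)=\sum_{\gamma:\,V(\gamma)\subset\operatorname{dom}\Lambda}\frac{r^{|\gamma|}}{\gamma!}\,f(\alpha+\gamma,\beta+\Lambda\gamma).
\]
Fix a left vertex $o$ and a right vertex $o'$ of the same color.

\begin{lemma}\label{lem:core}
Under \eqref{eq:hyp}, uniformly over $f$,
\[
\bigl(\E[F_\pi(\emptyset,\emptyset)\mid\pi(o)=o']\bigr)^2\le(v(\kappa_0)+o(1))\,\tn{F_\pi}^2 .
\]
\end{lemma}

The proof needs a counting lemma. Say that $\Lambda$ \emph{avoids} $(\alpha,\beta)$ if its domain misses $V^\circ(\alpha)=V(\alpha)\cup\{o\}$ and its range misses $V^\circ(\beta)=V(\beta)\cup\{o'\}$. For $R\subset\operatorname{dom}\Lambda$, let $\mathcal G(\Lambda,R)$ be the set of graphs on $\operatorname{dom}\Lambda$ all of whose components meet $R$, including the empty graph. Separating the components that meet $R$ from the others gives
\begin{equation}\label{eq:cluster}
F_\Lambda(\alpha,\beta)=\sum_{\gamma\in\mathcal G(\Lambda,R)}\frac{r^{|\gamma|}}{\gamma!}\,F_{\Lambda\setminus(R\cup V(\gamma))}(\alpha+\gamma,\beta+\Lambda\gamma).
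\end{equation}
Put $g_0=g-20D^2$.

\begin{lemma}\label{lem:count}
Let $\Phi$ be a deterministic nonnegative array.
\begin{enumerate}[label=(\alph*)]
\item Suppose that each $(\alpha,\beta)$ comes with a random matching $\Lambda$ and a random set $R\subset\operatorname{dom}\Lambda$ such that:
\begin{itemize}
\item $|R|\le16D^2$, and $\Lambda\setminus R$ avoids $(\alpha,\beta)$;
\item $\Lambda$ sends no vertex of $V(\alpha)$ into $V(\beta)$;
\item any $j\le D$ prescribed pairs all belong to $\Lambda$ with probability at most $g_0^{-j}$.
\end{itemize}
Then $\psi(\alpha,\beta)=\sum_{\emptyset\ne\gamma\in\mathcal G(\Lambda,R)}\frac{r^{|\gamma|}}{\gamma!}\Phi(\alpha+\gamma,\beta+\Lambda\gamma)$ satisfies $\tn\psi^2=O(D^4/g)\,\tn\Phi^2$.
\item We have $\E\bigl[\bigl(\sum_{\gamma\in\mathcal G(\pi,\{o\})}\frac{r^{|\gamma|}}{\gamma!}\Phi(\gamma,\pi\gamma)\bigr)^2\,\big|\,\pi(o)=o'\bigr]\le(v(\kappa_0)+o(1))\,\tn\Phi^2$.
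\end{enumerate}
\end{lemma}

\begin{proof}
(a) Only terms with $|\alpha|+|\beta|+2|\gamma|\le D$ matter, so $|V(\gamma)|\le D$. For such a term, let $\sigma$ be the restriction of $\Lambda$ to $V(\gamma)$, and put $\alpha'=\alpha+\gamma$ and $\beta'=\beta+\sigma\gamma$. Let $I=V(\gamma)\cap R$ and $t=|I|\ge1$. Call the other $u$ vertices of $\gamma$ \emph{new}. Call a new vertex \emph{ambiguous} if another vertex of $\alpha$, $\beta$ or $\gamma$ has its color, and let $u'$ be the number of ambiguous vertices. Set
\[
p=(16D^2)^{-t}(2D)^{-u'},\qquad W=g_0^{-(t+u)}D^{2(|\gamma|-u)}/p .
\]
By Cauchy--Schwarz,
\begin{equation}\label{eq:cs}
\psi(\alpha,\beta)^2\le\Bigl(\sum_\gamma\frac{r^{2|\gamma|}W}{\gamma!}\Bigr)\Bigl(\sum_\gamma\frac{\Phi(\alpha',\beta')^2}{\gamma!\,W}\Bigr).
\end{equation}

\emph{The first factor.} Fix $I$. The graph $\gamma$ consists of a spanning forest rooted at $I$, which has $u$ edges, and $|\gamma|-u$ further edges. List the new vertices in any of the $u!$ orders. Call one a \emph{repeat} if its color occurs in $\alpha$, $\beta$, $I$ or earlier in the list. Then $u'$ is at most twice the number of repeats, and a repeat has at most $3D$ possible colors. So the sum of $(2D)^{u'}$ over all lists is at most $(g(m+12D^3))^u$. Each further edge has at most $D^2$ positions and has weight $r^2D^2$.

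Put $\kappa'=r^2(m+12D^3)g/g_0$, which tends to $\kappa_0$. By (F4), the terms with the given $I$ sum to at most
\begin{equation}\label{eq:first}
\Bigl(\frac{16D^2}{g_0}\Bigr)^t\,\frac{v(\kappa')^t}{1-D^4r^2}.
\end{equation}
Summing over nonempty $I\subset R$ bounds the first factor by $O(D^4/g)$.

\emph{The second factor.} Fix $(\alpha',\beta')$, and consider all triples $(\gamma,\sigma,I)$ that can produce it. Each triple determines $(\alpha,\beta)$. We claim that their values of $p$ sum to at most $1$. To see this, run the following random procedure, which knows only $(\alpha',\beta')$.
\begin{enumerate}[label=\arabic*.]
\item Choose $t\ge1$ with probability $2^{-t}$. Then $t$ times, choose uniformly a vertex of $\alpha'$, a partner in $\beta'$, and a side, left or right. Mark these pairs as found.
\item For each found pair, declare all edges at its vertex on the chosen side to be edges of $\gamma$ or of $\sigma\gamma$. When such an edge leads to a vertex not yet found, choose its partner uniformly among the vertices of the same color in the other graph. Mark this pair as found, with the left side chosen.
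\end{enumerate}
Fix a triple. Every $i\in I$ has $i\notin V(\alpha)$ or $\sigma(i)\notin V(\beta)$. So on at least one side, all its edges come from $\gamma$. Each graph has at most $2D$ vertices, so Step 1 finds $I$, its partners and such sides with probability at least $(16D^2)^{-t}$. At a new vertex, all edges on both sides come from $\gamma$. Its partner is forced unless it is ambiguous, in which case the choice is right with probability at least $1/(2D)$. Every component meets $I$, so the procedure outputs the triple with probability at least $p$. This proves the claim.

Next,
\begin{equation}\label{eq:fact}
\frac{\alpha'!\,\beta'!}{\alpha!\,\beta!\,\gamma!}\le D^{2(|\gamma|-u)} .
\end{equation}
Indeed, a position $e$ contributes at most $D^{2\gamma_e}$. If $\gamma_e\ge1$ and $e$ has a new endpoint, it contributes only $\gamma_e!\le D^{2(\gamma_e-1)}$. The spanning forest supplies $u$ such positions.

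Since $\Pr(\sigma\subset\Lambda)\le g_0^{-(t+u)}$, the definition of $W$ and \eqref{eq:fact} give
\[
\sum_{\alpha,\beta}\frac1{\alpha!\,\beta!}\,\E\sum_\gamma\frac{\Phi(\alpha',\beta')^2}{\gamma!\,W}\le\sum_{\alpha',\beta'}\frac{\Phi(\alpha',\beta')^2}{\alpha'!\,\beta'!}\sum_{(\gamma,\sigma,I)}p\le\tn\Phi^2 .
\]
With \eqref{eq:cs}, this proves (a).

(b) Repeat the argument with $\alpha=\beta=\emptyset$ and $I=\{o\}$, now allowing $\gamma=\emptyset$. The procedure starts from the known pair $(o,o')$, and the conditional probability of $\sigma\subset\pi$ is at most $g_0^{-u}$. We may therefore take $p=(2D)^{-u'}$ and $W=g_0^{-u}D^{2(|\gamma|-u)}/p$. The bound \eqref{eq:first} becomes $v(\kappa')/(1-D^4r^2)=v(\kappa_0)+o(1)$. The second factor again has expectation at most $\tn\Phi^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:core}]
Consider color-preserving relabelings of the left vertices that fix $o$, and of the right vertices that fix $o'$. They change neither the conditional expectation in the lemma nor $\tn{F_\pi}$. The former is linear in $f$ and the latter is convex. By averaging, we may assume that $f$ is invariant under these relabelings.

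The \emph{defect} of a matching is the vector that counts its unmatched left vertices of each color. Two matchings that avoid $(\alpha,\beta)$ and have the same defect differ by relabelings that fix $V^\circ(\alpha)$ and $V^\circ(\beta)$ pointwise. So for such matchings, $F_\Lambda(\alpha,\beta)$ depends on $\Lambda$ only through its defect. For $|\alpha|+|\beta|\le D$, define
\[
\Phi(\alpha,\beta)=\max\bigl\{|F_\Lambda(\alpha,\beta)|:\ \Lambda\text{ avoids }(\alpha,\beta)\text{ and has total defect at most }6D(|\alpha|+|\beta|+1)\bigr\}.
\]
The set is nonempty, and the total defects allowed are at most $12D^2$.

When $\pi(o)=o'$, apply \eqref{eq:cluster} with $R=\{o\}$ and $\alpha=\beta=\emptyset$. Each remaining matching avoids $(\gamma,\pi\gamma)$ and has an allowed defect. By Lemma~\ref{lem:count}(b), the left side of Lemma~\ref{lem:core} is at most $(v(\kappa_0)+o(1))\tn\Phi^2$. It remains to show that $\tn\Phi\le(1+o(1))\tn{F_\pi}$.

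For each $(\alpha,\beta)$, let $\mathbf k$ be a defect attaining the maximum. Let $\mathbf k^+$ be $\mathbf k$ plus the color counts of $V^\circ(\alpha)$ and of $V^\circ(\beta)$. This adds at most $4D$ to the total. Let $F^+(\alpha,\beta)$ be the common value of $F_\Lambda(\alpha,\beta)$ over avoiding matchings of defect $\mathbf k^+$. We compare both $\Phi$ and $F_\pi$ with $F^+$.

Suppose that $\Lambda\setminus R$ avoids $(\alpha,\beta)$ and has defect $\mathbf k^+$. The term $\gamma=\emptyset$ in \eqref{eq:cluster} is then $F^+(\alpha,\beta)$. In every other nonzero term, the remaining matching avoids $(\alpha+\gamma,\beta+\Lambda\gamma)$. Its total defect exceeds that of $\mathbf k$ by at most $5D$, while the allowance has grown by at least $12D$. Hence, with $\psi$ as in Lemma~\ref{lem:count}(a),
\begin{equation}\label{eq:cmp}
|F_\Lambda(\alpha,\beta)-F^+(\alpha,\beta)|\le\psi(\alpha,\beta).
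\end{equation}

First take $\Lambda$ uniform among the avoiding matchings of defect $\mathbf k$, and take $R\subset\operatorname{dom}\Lambda$ with color counts $\mathbf k^+-\mathbf k$. Given its domain and range, $\Lambda$ is a uniform bijection on at least $g-12D^2$ vertices of each color. So Lemma~\ref{lem:count}(a) applies, and \eqref{eq:cmp} gives
\[
\tn\Phi\le\tn{F^+}+o(\tn\Phi).
\]

Next let $\mathcal E$ be the event that $\pi(V^\circ(\alpha))\cap V^\circ(\beta)=\emptyset$. Its probability is $1-O(D^2/g)$. On $\mathcal E$, take $\Lambda=\pi$, and let $R$ consist of $V^\circ(\alpha)$, $\pi^{-1}V^\circ(\beta)$ and further vertices with color counts $\mathbf k$. Off $\mathcal E$, take $\Lambda$ and $R$ empty. Lemma~\ref{lem:count}(a) applies again, and \eqref{eq:cmp} gives $|F^+|\one_{\mathcal E}\le|F_\pi|+\psi$. Therefore
\[
(1-o(1))\tn{F^+}\le\tn{F_\pi}+o(\tn\Phi).
\]
Since $\tn\Phi$ is finite, the last two displays finish the proof.
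\end{proof}

\subsection{Transfer to the Gaussian model}

For a polynomial $U=\sum_\alpha u_\alpha y^\alpha$ in any set of variables, write $\|U\|^2=\sum_\alpha u_\alpha^2\,\alpha!$. In this norm, multiplication by a variable is adjoint to differentiation in it.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Step 1: the prior.}
Let $\mu_0$ give $C$ independent $\mathcal N(0,a/(dl))$ entries. Put $\rho=2\sqrt{a/d}+2\sqrt{a/l}=o(1)$ and $\Omega=\{C\in\mathcal C(a):\|C\|_\op\le\rho\}$. The standard tail bounds for Gaussian matrices and $\chi^2$ variables give $\mu_0(\Omega^c)\le3e^{-\max\{d,l\}/8}$. By (F1), every polynomial $h(C)$ of degree at most $D$ satisfies
\[
\E_{\mu_0}[|h|\one_{\Omega^c}]\le3^D\mu_0(\Omega^c)^{1/2}\,\E_{\mu_0}|h|\le\tfrac12\E_{\mu_0}|h| .
\]
Thus $|\E_{\mu_0}[h\one_{\Omega^c}]|\le\E_{\mu_0}[|h|\one_\Omega]$. By the Hahn--Banach theorem in $L^1(\Omega,\mu_0)$, there is a function $\omega$ with $|\omega|\le1$ and $\E_{\mu_0}[h\omega\one_\Omega]=\E_{\mu_0}[h\one_{\Omega^c}]$ for all such $h$. So $\mu=(1+\omega)\one_\Omega\,\mu_0$ is a probability measure on $\Omega$ whose moments agree with those of $\mu_0$ up to degree $D$.

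\smallskip\noindent\emph{Step 2: a dual certificate.}
Put $r=\ms^{-1/2}(1-\rho)^{-2}$. Since $\ms\to\infty$, this satisfies \eqref{eq:hyp}. Introduce variables $S_e,T_e$ indexed by unordered pairs $e$ from $[n]$, loops included. Let $G_\pi=\exp(r\sum_eS_eT_{\pi e})$.

Fix $i,j$ in the same group. By Lemma~\ref{lem:core}, the linear functional that sends $(F_\pi)_\pi$ to $\E[\one\{\pi(i)=j\}F_\pi(\emptyset,\emptyset)]$ has squared norm at most $(v(\kappa_0)+o(1))/g^2$. Let the arrays $u_\pi$ represent it, and put $U^{ij}_\pi=\sum u_\pi(\alpha,\beta)S^\alpha T^\beta/(\alpha!\beta!)$. Comparing the coefficients of each $f(\alpha,\beta)$ gives
\begin{equation}\label{eq:dual}
\E_\pi[U^{ij}_\pi G_\pi]\equiv\E_\pi[\one\{\pi(i)=j\}G_\pi],\qquad\E_\pi\|U^{ij}_\pi\|^2\le\frac{v(\kappa_0)+o(1)}{g^2}.
\end{equation}
Here and below, $\equiv$ means that Taylor coefficients agree up to total degree $D$.

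\smallskip\noindent\emph{Step 3: substituting Gram matrices.}
For vector variables $y_1,\dots,y_n\in\R^d$ and $y'_1,\dots,y'_n\in\R^l$, substitute
\[
S_{ii'}=\frac{\ip{y_i}{y_{i'}}}{\sqrt{d(1+\one\{i=i'\})}},\qquad T_{jj'}=\frac{\ip{y'_j}{y'_{j'}}}{\sqrt{l(1+\one\{j=j'\})}} .
\]
Call the resulting polynomials $\tilde U^{ij}_\pi$. We claim that $\|\tilde U^{ij}_\pi\|^2\le(1+o(1))\|U^{ij}_\pi\|^2$.

Write a form of degree $k$ in $S$ as $\sum H_{i_1\dots i_{2k}}\ip{y_{i_1}}{y_{i_2}}\cdots\ip{y_{i_{2k-1}}}{y_{i_{2k}}}$. Take $H$ invariant under the $2^kk!$ permutations that preserve the pairing of the positions. The squared norm in the variables $S$ is $2^kk!\,d^k\|H\|_F^2$. In the variables $y$ it is $\sum_\sigma d^{c(\sigma)}\ip H{\sigma H}$. Here $\sigma$ ranges over permutations of the $2k$ positions, and $c(\sigma)$ counts the cycles formed by the pairing and its image. Now $\ip H{\sigma H}\le\|H\|_F^2$. Also $\sum_\sigma d^{c(\sigma)}=2^kk!\,d(d+2)\cdots(d+2k-2)$, by Wick's formula for the $k$th moment of a $\chi^2_d$ variable. So the squared norm grows by a factor of at most $e^{k^2/d}$.

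The same holds for $T$ with $l$ in place of $d$. The substitution is the tensor product of these two maps, and different bidegrees remain orthogonal. Since $D^2=o(\min\{d,l\})$, the claim follows.

\smallskip\noindent\emph{Step 4: proof of (i).}
Given $(C,\pi)$, the covariance of $(X,Z)$ is at least $(1-\rho)I$. So we can write $Y:=(X,Z)/\sqrt{1-\rho}=\Xi+\Xi'$, where $\Xi$ is standard Gaussian and independent of $(C,\pi,\Xi')$. Let $\mathbf y=(y,y')$. For a polynomial $U(\mathbf y)$, let $U[\Xi]$ be obtained by replacing each monomial by the corresponding product of monic Hermite polynomials in $\Xi$. Then
\[
\E\,U[\Xi]^2=\|U\|^2,\qquad\E\bigl[U[\Xi]e^{\ip{\mathbf y}\Xi}\bigr]=U(\mathbf y)\,\E e^{\ip{\mathbf y}\Xi}.
\]
Moreover,
\[
\E[e^{\ip{\mathbf y}Y}\mid C,\pi]=e^{\|\mathbf y\|^2/(2-2\rho)}\,e^{\ip C{N_\pi}},\qquad N_\pi=\frac1{1-\rho}\sum_iy_i\,(y'_{\pi(i)})^{\top},
\]
and by Step 1 and the choice of $r$,
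\[
\E_\mu e^{\ip C{N_\pi}}\equiv\exp\Bigl(\frac a{2dl}\|N_\pi\|_F^2\Bigr)=G_\pi .
\]
Combining these with \eqref{eq:dual} gives
\[
\E\bigl[\tilde U^{ij}_\pi[\Xi]\,e^{\ip{\mathbf y}Y}\bigr]\equiv\E\bigl[\one\{\pi(i)=j\}\,e^{\ip{\mathbf y}Y}\bigr].
\]
So $\E[f\,\one\{\pi(i)=j\}]=\E[f\,\tilde U^{ij}_\pi[\Xi]]$ for every $f$ of degree at most $D$. Cauchy--Schwarz and Step 3 give the first inequality in (i). Expanding the square then gives $\E(f-\one\{\pi(i)=j\})^2\ge1/g-(v(\kappa_0)+o(1))/g^2$.

\smallskip\noindent\emph{Step 5: proof of (ii).}
Gaussian integration by parts and Step 1 give $\E_\mu[C_{pq}e^{\ip C{N_\pi}}]\equiv\frac a{dl}(N_\pi)_{pq}G_\pi$. Define
\[
V^{pq}_\pi=\frac a{dl(1-\rho)}\sum_{i,j}y_{ip}\,y'_{jq}\,\tilde U^{ij}_\pi ,
\]
where the sum runs over the $mg^2$ pairs in a common group. As in Step 4, $\E[fC_{pq}]=\E[f\,V^{pq}_\pi[\Xi]]$ for every $f$ of degree at most $D$.

For polynomials $h_i$ of degree at most $k$, adjointness gives
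\[
\sum_{p\le d}\Bigl\|\sum_iy_{ip}h_i\Bigr\|^2=d\sum_i\|h_i\|^2+\sum_{p,i,i'}\ip{\partial_{y_{i'p}}h_i}{\partial_{y_{ip}}h_{i'}}\le(d+k)\sum_i\|h_i\|^2 .
\]
The inequality uses Cauchy--Schwarz and $\sum_{i',p}\|\partial_{y_{i'p}}h\|^2\le k\|h\|^2$. Apply this in $y$ and then in $y'$, with $k\le2D+1$, to get
\[
\sum_{p,q}\E\|V^{pq}_\pi\|^2\le(1+o(1))\,\frac{a^2}{dl}\cdot mg^2\cdot\frac{v(\kappa_0)+o(1)}{g^2}=\kappa_0v(\kappa_0)+o(1)=:s .
\]
Hence $\E\ip MC\le(s\,\E\|M\|_F^2)^{1/2}$, and so $2\,\E\ip MC-\E\|M\|_F^2\le s$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gain}]
The upper bound for $\kappa_0<1/e$ is Theorem~\ref{thm:lower}(ii). For the lower bounds, run Algorithm~\ref{alg:1} with $m_0=\min\{m,\lfloor\ms\rfloor\}$ and $b=\lfloor\min\{D/4,L^{1/4}\}\rfloor$. By Proposition~\ref{prop:gauss}, Lemma~\ref{lem:score} holds uniformly over $C$. Since $\E\ip MC=\E_Ph$ and $\E\|M\|_F^2=\E_Qh^2$, the gain is at least $(1-o(1))s_b-o(1)$. We have $b\to\infty$ and $b\theta\to\min\{\kappa_0,1\}$. By Fatou's lemma, $\liminf s_b\ge\sum_jj^{j-1}\min\{\kappa_0,1\}^j/j!$. This series equals $\kappa_0v(\kappa_0)$ for $\kappa_0<1/e$ by (F4), and it diverges for $\kappa_0>1/e$.
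\end{proof}

\section{Remaining Proofs}

\begin{proof}[Proof of Proposition~\ref{prop:it}]
Split the groups into three parts, each with at least $n/5$ samples. Let $N=\lceil\ms\log^3n\rceil\le n/5$. List the at most $n^{2N}$ sums $\sum x_iz_j^\top$ over $N$ candidate pairs of the first part, each scaled to unit Frobenius norm.

A sum over $N$ true pairs has inner product $(1+o(1))Na$ with $C$, in probability. Its expected squared norm is at most $3Ndl+2N^2a$. Since $\min\{N/\ms,a\}\ge\log^3n$, with probability $1-o(1)$ some listed $M$ has $\ip MC>4t_n$.

Accept $M$ if the second part, of size $n_2$, has a perfect matching within groups on which all scores exceed $3t_n$. By (F5), the matrix just described is accepted with probability $1-o(1)$.

Now let $\ip MC\le2t_n$, and fix a perfect matching. Decompose it into cycles relative to $\pi$. This yields at least $n_2/3$ of its pairs that involve disjoint sets of draws from $P$, and so are independent. Each scores above $3t_n$ with probability at most $n^{-20}$. By a union bound, some such $M$ is accepted with probability at most $n^{2N+n_2-20n_2/3}=o(1)$.

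So with probability $1-o(1)$, the first accepted matrix has $\ip MC>2t_n$. It is independent of the third part, which it assigns correctly by (F5). Repeat with the roles of the parts rotated.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gauss}]
We have $\min\{d,l\}\ge\|C\|_F^2\ge a/2$ and $\ms\ge g^c/2$. Condition (R1) follows from $\E[(\|x\|^2/d)^jxx^\top]=\prod_{i\le j}(1+2i/d)\,I$ and its analogue for $z$. For (R2), use (F1), the Gaussian tail, and $\E\ip x{x''}^2\le\|C\|_F^4+2d$.

For (R3), (F1) and (F5) give $\|x^\top Mz\|_{L^q(R)}=O(q\sqrt a)\|M\|_F$ for every $M$. By duality, $\|R'[xz^\top f]\|_F=O(\sqrt a)\|f\|_{L^2(R')}$. So the kernel $K$ has operator norm $O(qa)$. By H\"older's inequality and (F1), $K^2/(dl)$ has norm $O(q^4)$ in $L^q(R\otimes R')$, which bounds its operator norm for $q\ge2$. Finally, (R4) follows from (F5) with $M=C/\|C\|_F$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sparse}]
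Constants here may depend on $k$. Let $W=\sqrt{k/l}\,[\mathbf e_1,\dots,\mathbf e_l]$, so that $x=Wz+\xi$. Then $\|W\|_F^2=a$, $\|W\|_\op^2\le1/g$ and $\|Wz\|^2\le ka$. In particular $\ms\ge l\ge ga$. Direct calculation gives
\[
\|z\|^2\le l,\qquad\E[zz^\top]=\tfrac{l-k}{l-1}\bigl(I-\tfrac1l\one\one^\top\bigr),\qquad\E_{z'}|\ip z{z'}|\le2k,\qquad\E_{z'}\ip z{z'}^2\le l .
\]

(R1) The claim for $z$ is immediate. For $x$, condition on $S$ and use (F3) and $a\le\sqrt d$. The positive part of $(\|x\|^2/d)^j-1$ has $L^2$ norm $O(Ld^{-1/4})$. For a unit vector $u$, the variable $\ip xu^2$ has mean at most $1+\ip{Wz}u^2$ and $L^2$ norm of the same order. Apply Cauchy--Schwarz, and then average over $S$ using $\E\ip{Wz}u^2\le1/g$.

(R2) Condition on any two label sets, equal or not. By (F3) and $a\le\sqrt d$, independent features drawn given these sets have $\|\ip x{x'}\|_{L^q}=O(q\sqrt d)$. This gives the first two claims. The third follows from $\Pr(\ip xu>t)\le e^{-t^2/8}+4/(gt^2)$.

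(R3) Fix $z,z'$. Under either $P$ or $Q$, unit linear forms in $x$ have conditional $L^q$ norm $O(\sqrt{qa})$. As operators between the conditional $L^q$ spaces, the kernels $\ip x{x'}$ and $\ip x{x'}^2$ therefore have norms $O(qa)$ and $O(q^2d)$, as in the previous proof. By Minkowski's inequality, it remains to bound the symmetric kernels $|\ip z{z'}|$ and $\ip z{z'}^2$. By Schur's test, their norms are at most $2k$ and $l$.

(R4) We have $C=\frac{l-k}{l-1}W$ and
\[
x^\top Wz-a=\ip\xi{Wz}+\sum_{j\ne j'\in S}\ip{\mathbf e_j}{\mathbf e_{j'}} .
\]
The first term has second moment at most $ka$. The second has second moment $O(\|W^\top W\|_F^2)=O(a)$. Hence the left side of (R4) is $O(1/a)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:topk}]
The set $S$ is uniform. Given $S$, the vector $x$ is a standard Gaussian restricted to a convex cone, so it is $1$-strongly log-concave. The sum of the entries of $B^\top x$ is independent of $S$. By symmetry, $\E[x\mid S]=\lambda B(\one_S-\frac kl\one)$, where $\lambda(1-k/l)$ is the expected average of the $k$ largest among $l$ standard Gaussians. Thus $\lambda^2\sim2\log l$.

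So \eqref{eq:sparse} holds with $\mathbf e_j=\lambda B(\one_{\{j\}}-\frac1l\one)$ and $a=k\lambda^2(1-1/l)\sim2k\log l$. Since $l\le d$ and $g\le(\log l)^{O(1)}$, the conditions of Proposition~\ref{prop:sparse} hold. Apply Theorem~\ref{thm:upper} with $\varepsilon/2$.
\end{proof}

\end{document}
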